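# Unbiased Evidence Estimation beyond the Monte Carlo Rate by Multilevel Residual Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct exactly unbiased estimators of the model evidence of a latent variable model, and of its gradient, that converge faster than the Monte Carlo rate. The multilevel estimators of Ishikawa and Goda reach root mean squared error $\varepsilon$ at cost $O(\varepsilon^{-2})$ under moment conditions on the importance weights. Under weaker conditions, we show that the variance constant in that bound can be replaced by the squared error of best approximation from linear spaces whose size grows in proportion to the budget. The cost becomes $o(\varepsilon^{-2})$ for every model covered by their theorems. It becomes $O(\varepsilon^{-2/(1+2\alpha)})$ when the approximation error decays with order $\alpha$. For smooth models we obtain matching upper and lower bounds, jointly in the accuracy and the number of data points. The main tool is an unbiased sampler of the residual of any guess, whose noise is proportional to that residual even for unbounded weights.

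## 1 INTRODUCTION

Fitting a latent variable model by empirical Bayes requires repeated evaluation of the model evidence and its gradient. Both are sums over the data of nonlinear functions of intractable integrals. Substituting importance sampling averages for the integrals produces a bias, and suppressing it by brute force is expensive.

Ishikawa and Goda (2021) addressed this with the multilevel Monte Carlo (MLMC) method (Heinrich, 1998; Giles, 2008). Their estimators cost $O(\varepsilon^{-2})$, and the randomization of Rhee and Glynn (2015) makes them unbiased. The evidence is thereby as cheap as an ordinary integral computed by plain Monte Carlo.

Ordinary integrals, however, can be computed faster, and still without bias. One learns an approximation of the integrand and applies Monte Carlo only to the residual. This does not carry over directly to the evidence, because the integrand contains the unknown marginal likelihood and cannot be evaluated. Replacing it by one of the existing unbiased estimates adds noise that does not shrink with the residual, and the cost returns to $\varepsilon^{-2}$.

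In this paper, we remove that obstacle. We sample the residual without bias, at bounded expected cost, with a second moment at most a constant times the squared residual. The resulting estimators obey the same kind of error bound as if the integrand were available.

## 2 BACKGROUND

### 2.1 Problem Settings

The model is $p_\theta(x|z)p_\theta(z)$, the data are $x_1,\dots,x_N$, and the evidence is $\mathcal L=\sum_n\log p_\theta(x_n)$. We fix $\theta$ and write $p(x)=p_\theta(x)$. Let $X$ be uniform on the data, with law $\mu$.

We represent a draw from the proposal $q(z;x)$ as $z=\zeta(x,U)$, with $U$ uniform on $[0,1]^{d_u}$. This is possible on any standard Borel latent space. At $z=\zeta(x,u)$ put
$$
w(x,u)=\frac{p_\theta(x|z)p_\theta(z)}{q(z;x)},\qquad W(x,u)=\frac{w(x,u)}{p(x)},\qquad g(x,u)=\nabla_\theta\log\big(p_\theta(x|z)p_\theta(z)\big),
$$
with $g=0$ where $w=0$. As usual we assume $p(x)=\mathbb E\,w(x,U)\in(0,\infty)$ and, for the gradient, $\nabla_\theta p(x)=\mathbb E[(wg)(x,U)]$. The functions $w$ and $g$ can be evaluated, but $W$ cannot. *Cost* means the expected number of such evaluations.

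We write $|\cdot|$ for the Euclidean norm, $\|f\|_x^2=\int|f(x,u)|^2du$ and $\|f\|^2=\int\|f\|_x^2\,\mu(dx)$. For a random vector, $\|Y\|_2^2=\mathbb E|Y|^2$.

We treat two problems together. In each, a known integer $K$ satisfies the stated bounds at every data point.

* **(E) Evidence.** Assume $\|W\|_x^2+\|\log W\|_x^2\le K$. Put $T(x,u)=\log p(x)$.
* **(G) Gradient.** Assume $\|W\|_x^2\le K$ and $\|(1+W)g\|_x^2\le4K\Gamma^2$ for some $\Gamma>0$. Put $T=Wg/\Gamma$.

The target is $I=\mathbb E\,T(X,U)$, which equals $\mathcal L/N$ under (E) and $\nabla_\theta\mathcal L/(N\Gamma)$ under (G). The accuracy $\varepsilon$ is the root mean squared error (RMSE) for $I$. We set
$$\Psi=(W,T).$$

### 2.2 MLMC Estimation of Model Evidence and its Gradient

Ishikawa and Goda (2021) bound the variance of an antithetic correction with $2^\ell$ inner samples by $O(2^{-\beta\ell})$. We read their moments as expectations under the proposal, as their proofs do.

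* Their Theorem 2 concerns the evidence. It assumes $\mathbb E\,W^s<\infty$ and $\mathbb E|\log W|^t<\infty$, with $s,t>2$ and $(s-2)(t-2)\ge4$. It gives $\beta=\min\{s(t-2)/(2t),2\}$.
* Their Theorem 3 concerns the gradient. It assumes $\mathbb E\,W^s<\infty$ with $s\ge2$, and bounded $g$. It gives $\beta=\min\{s/2,2\}$.

When $\beta>1$, this yields unbiased estimators of cost $O(\varepsilon^{-2})$.

Because the data set is finite, the first set of hypotheses implies (E) for some $K$. The second implies (G), with $\Gamma$ any positive bound on $|g|$. Our conditions also allow $s=t=2$ and unbounded scores. On the other hand, $K$ bounds a maximum over the data, whereas their constants involve averages; see Remark 1.

### 2.3 Related Methods

The analysis above goes back to Goda et al. (2020). Similar estimators appear in Shi and Cornish (2021) and He et al. (2021). Unbiased estimators of reciprocals, logarithms or ratios of means have also been built from random series (Moka et al., 2019; Chopin et al., 2024) and from coupled Markov chains (Deligiannidis et al., 2024). These methods operate at the Monte Carlo rate.

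Faster rates are known for nested integrals over a continuous outer variable. Chen et al. (2025) nest two kernel quadratures. With smoothness $r_x>d_x/2$ in a $d_x$-dimensional outer variable and $r_u>d_u/2$ in the inner one, their cost is $\varepsilon^{-d_x/r_x-d_u/r_u}$ up to logarithms. Chen (2026, Section 3.5) lists minimax lower bounds for such two-stage problems as open.

Under mixed smoothness, quasi-Monte Carlo methods reach a cost of almost $\varepsilon^{-1}$ (Kaarnioja and Schillings, 2024; Bartuska et al., 2024), and the latter work obtains almost $\varepsilon^{-8/9}$ for a polynomial example. These kernel and quasi-Monte Carlo estimators are biased, and their analyses require a continuous outer law rather than an arbitrary data set. Bartuska et al. (2026) study a median variant of randomized quasi-Monte Carlo for nested integrals.

Our outer iteration is not new. Iterated control variates go back to Halton (1962). The form used here is due to Wasilkowski and Woźniakowski (2007) and Krieg (2019), who assume exact function values. Control variates for data subsampling with tractable likelihoods appear in Quiroz et al. (2019). We also use Huber's (2017) conversion of Bernoulli trials into an exponential variable, and Bakhvalov's (1959) method for lower bounds. The new ingredient is the residual sampler of Lemma 2.

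## 3 PROPOSED ALGORITHM

Fix a data point $x$ and a guess $f=(f_0,f_1)$ of $\Psi$. A *batch* consists of $K$ fresh uniform points, and a bar denotes an average over a batch. For any $h$ with $\int h\,du=1$ and any $a\in\mathbb R$,
$$
W(x,u)-f_0(x,u)=\mathbb E\big[w(x,u)\bar h-\bar w f_0(x,u)\big]\cdot\frac1{p(x)},\qquad
\log p(x)-a=\mathbb E\big[e^{-a}\bar w-\bar h\big]\cdot F(\tau),
$$
where
$$\tau=\log p(x)-a,\qquad F(\tau)=\frac{\tau}{e^\tau-1},\qquad F(0)=1.$$
The expressions in square brackets can be computed, and they vanish identically when $f_0=h=W$ and $a=\log p(x)$. We therefore need only rough unbiased estimates of the two remaining factors.

To obtain them, let $A,A_1,A_2,\dots$ be independent copies of $\bar w$. Let $\upsilon_i$ be uniform on $(0,1)$ and $\xi_i$ standard exponential, all independent. For $t>0$ define
$$
k_t=\min\{i:A_i>t\upsilon_i\},\qquad E_t=\frac1t\sum_{i\le k_t}\xi_i .
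$$
The variable $E_t$ is exponential with rate $\mathbb E\min(A,t)$, a truncated version of $p(x)$. Let $(\tilde E_t)$ be an independent copy of this process. For a function $G$ and a threshold $t_0>0$, set
$$
S(G,t_0)=G(E_{t_0})-\int_{t_0}^{\max(t_0,A)}\tilde E_t\,E_t\,G'(E_t)\,dt. \tag{1}
$$
In expectation, the integral removes the effect of the truncation. It is a finite sum: an interval $(t_1,t_2)$ on which $E_t=y/t$ and $\tilde E_t=\tilde y/t$ contributes $\tilde y\,[G(y/t_1)-G(y/t_2)]$.

We use $G=\mathrm{id}$ and
$$
G_a(y)=G_*(e^ay),\qquad G_*(y)=\int_0^\infty\frac{1-e^{-\lambda y}}{\lambda(1+\lambda)}\,d\lambda .
$$

**Algorithm 1: Residual sampling at $x$ with guess $f$.**

1. Put $h=f_0(x,\cdot)-\int f_0(x,u)\,du+1$. If $\|h\|_x>2\sqrt K$, reset $h\equiv1$.
2. Draw $U$ and an independent batch, and compute $\bar w$ and $\bar h$ on that batch. Below, $w,g,f_0,f_1$ are evaluated at $(x,U)$.
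3. Put $t_0=w+\bar w$, and generate (1) with fresh randomness. If $t_0=0$, take $S=0$.
4. Put $Y_0=(w\bar h-\bar wf_0)\,S(\mathrm{id},t_0)$.
5. Under (G), put $Y_1=(wg\bar h/\Gamma-\bar wf_1)\,S(\mathrm{id},t_0)$. Under (E), put $a=\int f_1(x,u)\,du$ and
$$Y_1=(e^{-a}\bar w-\bar h)\,S(G_a,t_0)+a-f_1 .$$
6. Return $U$ and $Y=(Y_0,Y_1)$.

Steps 4 and 5 share the same $A$, $E$ and $\tilde E$. The choice of $t_0$ matters. The estimator (1) is noisy when $t_0$ is far below $p(x)$, but then the sampled weights that multiply it are small too.

We next use the sampler to improve the guess. Let $V\subset L^2(\mu\otimes du)$ have a finite orthonormal basis $(\varphi_i)$. Define
$$
\kappa_V(x)=\operatorname*{ess\,sup}_u\sum_i\varphi_i(x,u)^2,\qquad s(V)=\int\kappa_V\,d\mu .
$$
We call $s(V)$ the *size* of $V$. It does not depend on the basis and is monotone under inclusion.

Suppose that $\mathcal A_k$ are spaces of functions of $x$ and $\mathcal B_k$ are mutually orthogonal subspaces of $L^2(du)$. Taking product bases gives
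$$
s\Big(\bigoplus_k\mathcal A_k\otimes\mathcal B_k\Big)\le\sum_k\dim(\mathcal A_k)\,s(\mathcal B_k). \tag{2}
$$
Thus the size is comparable to the dimension when the factors in $u$ are trigonometric functions, or piecewise polynomials of fixed degree on a regular grid. This holds for any data set and any factors in $x$.

*Level spaces* are nested spaces $\{0\}=V_0\subset V_1\subset\cdots$ with $s(V_j)\le2^j$. Let $c=5\cdot10^4$. We have not tried to optimize this constant.

**Algorithm 2: Multilevel estimation of $I$ with $L\ge1$ levels.**

1. Put $f^{(0)}=0$.
2. For $j=1,\dots,L$, put $f^{(j)}=0$ if $V_j=\{0\}$. Otherwise:
   * Let $M_j=\lceil c\,2^{(L+j)/2}\rceil$. Draw independent data points $X_1,\dots,X_{M_j}$ with density $\kappa_{V_j}/s(V_j)$ relative to $\mu$.
   * Run Algorithm 1 independently at each $X_m$ with guess $f^{(j-1)}$, obtaining $(U_m,Y^{(m)})$.
   * With $(\varphi_i)$ an orthonormal basis of $V_j$, put
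$$
f^{(j)}=f^{(j-1)}+\sum_i\hat c_i\varphi_i,\qquad
\hat c_i=\frac1{M_j}\sum_{m=1}^{M_j}\frac{s(V_j)}{\kappa_{V_j}(X_m)}\,\varphi_i(X_m,U_m)\,Y^{(m)} .
$$
3. Draw $M=c\,2^L$ independent data points from $\mu$, and run Algorithm 1 independently at each with guess $f^{(L)}$. Return
$$
\hat I_L=\iint f^{(L)}_1\,du\,d\mu+\frac1M\sum_{m=1}^MY^{(m)}_1 .
$$

As in the MLMC estimator, the model is evaluated only at data points and at independent draws from the proposal. The bases and their integrals require no model evaluations, and they can be reused for every $\theta$.

## 4 THEORETICAL RESULTS

The first two lemmas describe a single data point. They are proved in Appendix A. We write $\log_+=\max(\log,0)$.

**Lemma 1.** *Suppose $\|W\|_x^2\le K$, and let $\sigma=t_0/p(x)>0$. Computing (1) takes at most $7+2\sigma$ batches in expectation. Moreover,*
$$
\mathbb E\,S(\mathrm{id},t_0)=\frac1{p(x)},\qquad \|S(\mathrm{id},t_0)\|_2\le\frac{40(1+1/\sigma)}{p(x)},
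$$
$$
\mathbb E\,S(G_a,t_0)=F(\tau),\qquad
\|S(G_a,t_0)\|_2\le\min\Big\{40\Big(1+\frac1\sigma\Big)F(\tau),\ 10+|\tau|+4\log_+\frac1\sigma\Big\}.
$$

**Lemma 2.** *Under (E) or (G), for every guess with $\|f\|_x<\infty$, Algorithm 1 satisfies*
$$
\mathbb E[Y\mid U]=(\Psi-f)(x,U),\qquad \mathbb E|Y|^2\le c\,\|\Psi-f\|_x^2 .
$$
*It evaluates $w$ at most $13K$ times in expectation, and $g$ at most once.*

The guess in Lemma 2 need not be accurate, and $f_0$ need not be positive. This is why Algorithm 2 can start from zero.

Let $\delta_j$ be the distance, in the norm $\|\cdot\|$, from $\Psi$ to the functions whose components all lie in $V_j$. Our main result and its corollary are proved in Appendix B.

**Theorem 1.** *Under (E) or (G), for any level spaces and any $L\ge1$,*
$$
\mathbb E\,\hat I_L=I,\qquad
\mathbb E|\hat I_L-I|^2\le2^{-L}\sum_{i=0}^L2^{-i(i-1)/4}\,\delta_{L-i}^2 . \tag{3}
$$
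*Algorithm 2 evaluates $w$ at most $65cK2^L$ times in expectation, and $g$ at most $5c\,2^L$ times.*

The coefficients in (3) decay faster than any geometric sequence. A single allocation of samples therefore serves every polynomial rate of approximation, and the rate need not be known.

**Corollary 1.** *Assume (E) or (G).*

*(a) With level spaces of step functions, RMSE $\varepsilon$ is attained without bias at cost $o(\varepsilon^{-2})$. In particular, this holds under the hypotheses of Theorem 2 or Theorem 3 of Ishikawa and Goda (2021).*

*(b) If $\delta_j\le H2^{-\alpha j}$ for all $j\ge0$, then RMSE $\varepsilon\le H$ is attained without bias at cost at most*
$$C_\alpha K\,(H/\varepsilon)^{2/(1+2\alpha)},$$
*where $C_\alpha$ depends only on $\alpha$, and not on $N$ or on any dimension.*

Part (a) is a statement about a fixed model and data set. For bounds that are uniform over data sets, suppose the data lie in $[0,1]^{d_x}$ and $\Psi$ is defined for every $x$ in this cube. We consider two classes, with positive integers $r_x,r_u,r$.

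* **(S)** The map $x\mapsto\Psi(x,\cdot)\in L^2(du)$ has continuous partial derivatives of orders $0,\dots,r_x$, of norm at most $H$. For each $x$, the Sobolev norm of order $r_u$ of $\Psi(x,\cdot)$, based on $L^2(du)$, is at most $H$.
* **(M)** All partial derivatives of $\Psi$ of order at most $r$ in each variable are continuous and bounded by $H$.

Class (S) allows unbounded weights when $r_u\le d_u/2$. Put
$$
\gamma_x=\frac{d_x}{r_x},\qquad\gamma_u=\frac{d_u}{r_u},\qquad\gamma=\gamma_x+\gamma_u,\qquad D=d_x+d_u,
$$
$$
\rho(n,N)=n^{-1/2}\min\big\{n^{-1/\gamma},\,(N/n)^{1/\gamma_u}\big\}.
$$
From here on, $C$ and $c'$ denote positive constants that depend only on $d_x,d_u$ and the orders of smoothness.

**Theorem 2.** *Assume (E) or (G). For every data set there are level spaces, depending only on the data, the dimensions and the orders of smoothness, for which the following hold with $n=2^L$.*

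*(a) Under (S), the RMSE of $\hat I_L$ is at most $CH\rho(n,N)$.*

*(b) Under (M), it is at most $CHn^{-r-1/2}(1+\log n)^{(D-1)(r+1)}$.*

For the lower bounds, an *algorithm of cost $n$* is any randomized procedure that evaluates $(w,g)$ at adaptively chosen points $(x,u)$, at most $n$ times in expectation on each model considered. It may be biased. In part (a) below, $x$ ranges over the data. In parts (b) and (c), it may be any point of the cube.

**Theorem 3.** *Let $n,N\ge1$ be integers. The following hold for the evidence and for the gradient, over models with $K=2$ and $\Gamma=1$.*

*(a) Fix any data set, any space $V$ containing the constants, and $0<\delta\le1$. Every algorithm of cost $n$ has mean squared error at least $\delta^2/(3600n)$ on some model for which $\Psi$ is within distance $\delta$ of the functions with components in $V$.*

*(b) There is a data set of size $N$ on which every algorithm of cost $n$ has RMSE at least $c'\rho(n,N)$ for some model in (S) with $H=2$.*

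*(c) The same holds for (M), with the bound $c'n^{-r-1/2}$.*

Theorems 2 and 3 are proved in Appendices C and D. Theorem 3(a) shows that the form of (3), a squared approximation error divided by the budget, cannot be improved in the worst case. It also shows that the gain in Corollary 1(a) cannot be uniform under moment conditions alone.

For fixed $H,K\ge2$ and small $\varepsilon$, Theorems 2(a) and 3(b) determine the optimal cost in (S), over the worst data set of size $N$:
$$
\text{cost}\asymp\min\Big\{\varepsilon^{-2\gamma/(\gamma+2)},\ N^{2/(\gamma_u+2)}\,\varepsilon^{-2\gamma_u/(\gamma_u+2)}\Big\}.
$$
Exact unbiasedness thus costs at most a constant factor.

The proofs of Theorems 1 and 2 work for any law $\mu$ with $\|\Psi\|<\infty$, with $N=\infty$ if its support is infinite. We can therefore compare with the results of Section 2.3 as well. In the last two rows the regularity conditions of the earlier works are of the same type as ours, but not identical to them.

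| Setting | Earlier cost | Cost here (unbiased) |
|---|---|---|
| Moments only | $O(\varepsilon^{-2})$ (Ishikawa and Goda, 2021) | $o(\varepsilon^{-2})$ |
| Smoothness $(r_x,r_u)$ | $\varepsilon^{-\gamma}$ up to logarithms (Chen et al., 2025) | $O(\varepsilon^{-2\gamma/(\gamma+2)})$ |
| Mixed smoothness of order one | almost $\varepsilon^{-1}$ (Bartuska et al., 2024) | $\varepsilon^{-2/3}$ up to logarithms |

The exponent $2\gamma/(\gamma+2)$ is always smaller than both $2$ and $\gamma$.

**Remark 1.** Lemma 2 concerns one data point, so each point may have its own bound $K(x)$. Then (3) is unchanged. A call at level $j$ evaluates $w$ at most $13\,\mathbb E[K(X)\kappa_{V_j}(X)]/s(V_j)$ times in expectation, and a call in the last step at most $13\,\mathbb EK(X)$ times. If no bound is known, one may let $K$ tend to infinity arbitrarily slowly with $L$. Theorem 1 then applies for all large $L$, with that slowly growing factor in the cost.

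## 5 EXAMPLE

Consider the random effect logistic regression used in the experiments of Ishikawa and Goda (2021). An individual has an effect $z\sim N(0,v)$, with $v=\log(1+e^\eta)$. Given $z$, it has a fixed number of independent binary responses $y_k$, with success probabilities
$$
\pi_k=\frac1{1+\exp(-z-\beta_0-\beta^\top c_k)} .
$$
The parameter is $\theta=(\eta,\beta_0,\beta)$. We depart from their experimental setup in two ways. The covariates $c_k$ lie in a fixed bounded box, and the proposal is the standard logistic law, $z=\log(u/(1-u))$.

The likelihood $\prod_k\pi_k^{y_k}(1-\pi_k)^{1-y_k}$ extends smoothly to $y_k\in[0,1]$. After rescaling, $x=(c_k,y_k)_k$ therefore ranges over a cube.

We have $1/q(z)=2+2\cosh z$ and $\partial_u=q(z)^{-1}\partial_z$. Hence each partial derivative of $w$ and of $wg$ in $(x,u)$ is bounded by $B\exp(B|z|-z^2/(2v))$, for a constant $B$ depending on that derivative. This bound tends to zero as $u\to0$ or $1$, so $w$ and $wg$ are smooth on the closed cube. The function $p(x)$ is smooth and positive there. Finally, $|\log W|+|g|=O(1+z^2)$ uniformly in $x$, and the logistic law has moments of all orders.

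Thus (E), (G) and (S) hold for all $r_x,r_u$, with constants independent of the data and of $N$. By Theorem 2, **for every $\nu>0$ both quantities can be estimated without bias at cost $O(\varepsilon^{-\nu})$, uniformly in $N$.**

For instance, unit RMSE for the total evidence $\mathcal L$ corresponds to $\varepsilon=1/N$. It takes $O(N^\nu)$ model evaluations, where the MLMC bound gives $O(N^2)$. The whole data set must still be read beforehand to build the bases.

## 6 CONCLUSIONS

We have shown that the model evidence and its gradient can be estimated without bias at the rates that learned control variates give for ordinary integrals. Second moments suffice, and the rates are optimal for the smoothness class (S). The results concern numbers of model evaluations. The explicit constants are large and we have run no numerical experiments, so the practical choice of sample sizes remains to be studied.

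## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $p=p(x)$. Dividing all weights and $t_0$ by $p$, and replacing $G$ by $G(\cdot/p)$, leaves (1) unchanged. We may therefore assume
$$\mathbb EA=1,\qquad t_0=\sigma,\qquad G(y)=y/p\ \text{ or }\ G(y)=G_*(e^{-\tau}y).$$
Then $\mathbb EA^2=1+\operatorname{Var}(W)/K\le2$.

Both choices of $G$ are concave, increasing and continuously differentiable on $(0,\infty)$, with $G(0)=0$. Hence, for $\lambda,y>0$,
$$
\min(1,\lambda)G(y)\le G(\lambda y)\le\max(1,\lambda)G(y),\qquad 0\le yG'(y)\le G(y). \tag{4}
$$

*Truncated means.* Let $p_t=\mathbb E\min(A,t)=\int_0^t\mathbb P(A>y)\,dy$, which increases to $1$. We have $\min(A,t)\ge At/(A+t)$. Jensen's inequality under the probability measure $A\,d\mathbb P$ gives $p_t\ge t/(\mathbb EA^2+t)$. Therefore
$$
1\le1/p_t\le1+2/t. \tag{5}
$$
The index $k_t$ is geometric with success probability $p_t/t$. Thus $E_t$ has the law of $\xi/p_t$, with $\xi$ standard exponential.

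*Cost.* The index $k_t$ is nondecreasing in $t$, and $\mathbb Ek_t\le t+2$ by (5). Both processes are needed only up to $\max(\sigma,A)$, which is independent of them. The expected number of batches is at most $1+2(\sigma+1+2)=7+2\sigma$.

*Mean.* Let $\Phi(v)=\mathbb E\,G(\xi/v)$. By (4) and dominated convergence, $\Phi$ is continuously differentiable, with
$$\Phi'(v)=-v^{-1}\,\mathbb E\big[(\xi/v)G'(\xi/v)\big].$$
By independence, $\mathbb E[\tilde E_tE_tG'(E_t)]=-\Phi'(p_t)$. The integrand in (1) is nonnegative, so Tonelli's theorem gives
$$
\mathbb E\,S=\Phi(p_\sigma)+\int_\sigma^\infty\Phi'(p_t)\,\mathbb P(A>t)\,dt=\Phi(1).
$$
For the first choice of $G$ this is $1/p$. For the second it is
$$
\int_0^\infty\frac{\mathbb E\big[1-\exp(-\lambda e^{-\tau}\xi)\big]}{\lambda(1+\lambda)}\,d\lambda=\int_0^\infty\frac{d\lambda}{(1+\lambda)(e^\tau+\lambda)}=F(\tau).
$$

*The bound common to both choices.* By (4), $\Phi(1)\ge G(1)\,\mathbb E\min(1,\xi)=(1-1/e)G(1)$. Also $\mathbb E\max(1,\xi)^2=1+4/e$. Together with (4) and (5), these give
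$$
\|G(E_t)\|_2\le3(1+2/t)\Phi(1),\qquad \|\tilde E_t\|_2\le\sqrt2\,(1+2/t).
$$
Condition on $A$, and use $yG'(y)\le G(y)$ and Minkowski's inequality. The integral in (1) has conditional $L^2$ norm at most
$$
3\sqrt2\,\Phi(1)\int_\sigma^{\max(\sigma,A)}(1+2/t)^2\,dt\le3\sqrt2\,\Phi(1)\,(2A+8/\sigma).
$$
Since $\|A\|_2\le\sqrt2$, we obtain
$$
\|S\|_2\le\Big(15+\frac{6+24\sqrt2}{\sigma}\Big)\Phi(1)\le40(1+1/\sigma)\Phi(1).
$$

*The logarithmic bound.* From $1-e^{-\lambda y}\le\min(1,\lambda y)$ we get
$$
G_*(y)\le y\log(1+1/y)+\log(1+y)\le1+\log(1+y).
$$
Writing $E_\sigma=\xi/p_\sigma$ and using (5),
$$
G_*(e^{-\tau}E_\sigma)\le1+|\tau|+\log3+\log_+(1/\sigma)+\xi .
$$
Moreover, $yG_*'(y)=\int_0^\infty ye^{-\lambda y}(1+\lambda)^{-1}d\lambda\le1$. Given $A$, the integral in (1) therefore has $L^2$ norm at most
$$
\sqrt2\int_\sigma^{\max(\sigma,A)}(1+2/t)\,dt\le\sqrt2\,\big(3A+2\log_+(1/\sigma)\big).
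$$
Adding the two contributions gives
$$
\|S\|_2\le(7+\log3+\sqrt2)+|\tau|+(1+2\sqrt2)\log_+(1/\sigma),
$$
which implies the claim. ∎

**Proof of Lemma 2.** Put
$$d=\|W-h\|_x,\qquad d_0=\|W-f_0\|_x,\qquad d_1=\|T-f_1\|_x,$$
where $h$ is the function obtained at the end of step 1. We first show
$$
d\le d_0,\qquad d\le3\sqrt K. \tag{6}
$$
Before a possible reset, $W-h$ is $W-f_0$ minus its mean, so its norm is at most $d_0$. If there is no reset, $d\le\|W\|_x+\|h\|_x\le3\sqrt K$. If there is a reset, the old distance exceeds $\sqrt K$, while the new one is $\|W-1\|_x\le\sqrt K$. This proves (6). In both cases $\int h\,du=1$.

Below, $W$ stands for $W(x,U)$. Let $\bar W=\bar w/p$ and $\bar r=\bar W-\bar h$. The pair $(\bar W,\bar r)$ is independent of $U$, and
$$
\mathbb E\bar W=1,\qquad\mathbb E\bar r=0,\qquad\|\bar r\|_2=d/\sqrt K,\qquad40\,\|1+\bar W\|_2\le40(1+\sqrt2)\le97 .
$$
The normalized threshold is $\sigma=W+\bar W$. When $\sigma>0$,
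$$
\bar W(1+1/\sigma)\le1+\bar W,\qquad W(1+1/\sigma)\le1+W. \tag{7}
$$
Since $\mathbb E\sigma=2$, Lemma 1 bounds the expected number of weights by $1+K+11K\le13K$. The score is evaluated only at $U$.

*The component $Y_0$, and $Y_1$ under (G).* Let $(v,\phi)$ be $(1,f_0)$ or $(g/\Gamma,f_1)$, respectively. In both cases $\|(1+W)v\|_x\le2\sqrt K$. The component in question equals
$$
p\,S(\mathrm{id},t_0)\,\big\{\bar W(Wv-\phi)-Wv\,\bar r\big\}.
$$
The expression in braces vanishes when $\sigma=0$. By Lemma 1, it is therefore always the conditional mean given $U$ and the batch. Averaging over the batch gives $Wv-\phi$, as required.

By Lemma 1 and (7), the conditional $L^2$ norm is at most
$$40(1+\bar W)|Wv-\phi|+40(1+W)|v||\bar r|.$$
By independence, the unconditional norm is at most $97\|Wv-\phi\|_x+80d$. Hence
$$
\|Y_0\|_2\le177d_0,\qquad\text{and under (G),}\qquad\|Y_1\|_2\le97d_1+80d_0 . \tag{8}
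$$

*The component $Y_1$ under (E).* Here $W>0$ almost surely, so $\sigma>0$. Write $Y_1=Q+a-f_1$, where
$$
Q=\big\{(e^\tau-1)\bar W+\bar r\big\}\,S(G_a,t_0).
$$
Lemma 1 gives $\mathbb E[Q\mid U]=(e^\tau-1)F(\tau)=\tau$. Thus $\mathbb E[Y_1\mid U]=\log p-f_1(x,U)$.

Apply the first bound on $S(G_a,t_0)$ to the term containing $\bar W$, and the second to the term containing $\bar r$. Use (7) and $\log_+(1/\sigma)\le|\log W|$. Given $U$ and the batch, the $L^2$ norm of $Q$ is at most
$$
40|\tau|(1+\bar W)+|\bar r|\,\big(10+|\tau|+4|\log W|\big).
$$
By independence, (E) and (6),
$$
\|Q\|_2\le97|\tau|+\frac d{\sqrt K}\big(10+|\tau|+4\sqrt K\big)\le100|\tau|+14d_0 .
$$
Since $d_1^2=\tau^2+\|f_1-a\|_x^2$, it follows that
$$
\|Y_1\|_2\le101d_1+14d_0 . \tag{9}
$$

In either case, (8), (9) and the Cauchy–Schwarz inequality give
$$
\mathbb E|Y|^2\le(177^2+97^2+80^2)(d_0^2+d_1^2)\le c\,\|\Psi-f\|_x^2 .\qquad∎
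$$

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The recursion below follows Lemma 1 of Krieg (2019), with our Lemma 2 in place of exact function values.

Fix $j$ with $V_j\ne\{0\}$, and condition on $f=f^{(j-1)}$. Write $\kappa=\kappa_{V_j}$ and $s=s(V_j)$. The basis functions vanish almost everywhere on $\{\kappa=0\}$, so Lemma 2 gives
$$\mathbb E\hat c_i=\iint(\Psi-f)\varphi_i\,du\,d\mu.$$
The components of $f$ lie in $V_{j-1}\subset V_j$. The conditional mean of $f^{(j)}$ is therefore the orthogonal projection of $\Psi$ onto $V_j$, taken componentwise.

Since $\sum_i\varphi_i(x,U)^2\le\kappa(x)$ almost surely, Lemma 2 also gives
$$
\sum_i\mathbb E|\hat c_i-\mathbb E\hat c_i|^2
\le\frac1{M_j}\int_{\{\kappa>0\}}\frac{s^2}{\kappa^2}\cdot\kappa\cdot c\,\|\Psi-f\|_x^2\cdot\frac\kappa s\,d\mu
\le\frac{cs}{M_j}\|\Psi-f\|^2 .
$$
Here $cs/M_j\le2^{-(L-j)/2}$. Put $e_j=\mathbb E\|\Psi-f^{(j)}\|^2$. By orthogonality,
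$$
e_j\le\delta_j^2+2^{-(L-j)/2}e_{j-1},\qquad e_0=\delta_0^2 .
$$
This inequality also holds when $V_j=\{0\}$. Iterating it gives
$$
e_L\le v_L:=\sum_{i=0}^L2^{-i(i-1)/4}\delta_{L-i}^2 .
$$

Given $f^{(L)}$, the variables $Y_1^{(m)}$ in the last step are independent. They have mean $I-\iint f_1^{(L)}\,du\,d\mu$ and second moment at most $c\,\|\Psi-f^{(L)}\|^2$. Hence $\hat I_L$ is unbiased, with mean squared error at most $ce_L/M\le2^{-L}v_L$.

The number of calls to Algorithm 1 is at most
$$
\frac{c\,2^L}{1-2^{-1/2}}+L+c\,2^L\le5c\,2^L .
$$
Lemma 2 now gives the cost bounds. ∎

**Proof of Corollary 1.** (a) Consider the functions that are arbitrary in $x$ and constant on dyadic cubes of side $2^{-k}$ in $u$. By (2), this space has size at most $N2^{kd_u}$. For $j\ge1$, let $V_j$ be the finest such space with $N2^{kd_u}\le2^j$, or $\{0\}$ if there is none.

The union of these spaces is dense and $\|\Psi\|<\infty$, so $\delta_j\to0$. By dominated convergence, $v_L\to0$. Let $L$ be the least positive integer with $2^{-L}v_L\le\varepsilon^2$. As $\varepsilon\to0$, either $L$ stays bounded, or $L\to\infty$ and $2^L\varepsilon^2<2v_{L-1}\to0$. In both cases the cost is $o(\varepsilon^{-2})$.

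(b) The right side of (3) is at most
$$H^2\,2^{-(1+2\alpha)L}\sum_{i\ge0}2^{2\alpha i-i(i-1)/4},$$
and the series converges. Take the least $L\ge1$ for which this bound is at most $\varepsilon^2$. ∎

## Appendix C: Proof of Theorem 2

Grid cells are taken half-open, and closed at the upper boundary of the cube, so that every data point belongs to exactly one cell.

**(a)** For $t\ge1$, let $J_x$ and $J_u$ be the least powers of two that are at least $t^{1/r_x}$ and $t^{1/r_u}$, respectively. Partition the two cubes into cells of sides $1/J_x$ and $1/J_u$. Define
$$
R(t)=\min(t^{\gamma_x},N)\,t^{\gamma_u},\qquad t_*(n)=\max\{n^{1/\gamma},(n/N)^{1/\gamma_u}\}.
$$
Then $R(t_*(n))=n$, $t_*(1)=1$ and $\rho(n,N)=n^{-1/2}/t_*(n)$. Moreover,
$$
R(t)\le\min(J_x^{d_x},N)\,J_u^{d_u}\le2^DR(t),\qquad t_*(\lambda n)\le\lambda^{1/\gamma_u}t_*(n)\quad(\lambda\ge1). \tag{10}
$$

Let $\mathcal P(t)=\mathcal A\otimes\mathcal B$. Here $\mathcal A$ and $\mathcal B$ consist of the piecewise polynomials on the two grids, of degree less than $r_x$ and $r_u$, respectively, in each coordinate. These spaces increase with $t$.

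As a subspace of $L^2(\mu)$, $\mathcal A$ has dimension at most $\min\{(r_xJ_x)^{d_x},N\}$. The scaled Legendre basis shows that $s(\mathcal B)\le(r_u^2J_u)^{d_u}$. By (2) and (10), $s(\mathcal P(t))\le C_0R(t)$ for a constant $C_0\ge2$.

Let $\Pi$ be the orthogonal projection of $L^2(du)$ onto $\mathcal B$. On each $x$-cell, let $\Psi^\circ$ be the Taylor polynomial of degree $r_x-1$ of $x\mapsto\Psi(x,\cdot)$ about the center of the cell. The components of $\Pi\Psi^\circ$ lie in $\mathcal P(t)$, and for every $x$,
$$
\|\Psi-\Pi\Psi^\circ\|_x\le\|\Psi-\Pi\Psi\|_x+\|\Psi-\Psi^\circ\|_x\le CH\big(J_u^{-r_u}+J_x^{-r_x}\big)\le CH/t .
$$
For the second term we used Taylor's theorem. For the first we used the Bramble–Hilbert estimate, which says that $\|\phi-\Pi\phi\|_{L^2}$ is at most $CJ_u^{-r_u}$ times the Sobolev norm of order $r_u$ of $\phi$.

Take $V_j=\mathcal P(t_*(2^j/C_0))$ if $2^j\ge C_0$, and $V_j=\{0\}$ otherwise. These are level spaces. By (10), and by $\delta_j\le H$ in the second case,
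$$\delta_j\le CH/t_*(2^j)\qquad\text{for all }j\ge0.$$
Using (10) again, $\delta_{L-i}\le CH\,2^{i/\gamma_u}/t_*(2^L)$. Substitution in (3) proves (a).

**(b)** We use the classical sparse grid construction. Let $P_k$ be the orthogonal projection of $L^2(0,1)$ onto the piecewise polynomials of degree less than $r$ on a mesh of width $2^{-k}$. Put $P_{-1}=0$ and $\Delta_k=P_k-P_{k-1}$.

The $P_k$ act cell by cell, reproduce polynomials of degree less than $r$, and are uniformly bounded in the supremum norm. Hence
$$\|\Delta_k\phi\|_\infty\le C\,2^{-rk}\max\big(\|\phi\|_\infty,\|\phi^{(r)}\|_\infty\big).$$
For $\mathbf k\in\mathbb N_0^D$, let $\Delta_{\mathbf k}$ be the tensor product of these operators, and let $|\mathbf k|=\sum_ik_i$. Each factor commutes with derivatives in the other coordinates, so (M) gives $\|\Delta_{\mathbf k}\Psi\|_\infty\le CH2^{-r|\mathbf k|}$.

The series $\sum_{\mathbf k}\Delta_{\mathbf k}\Psi$ converges uniformly to $\Psi$. Truncating it to $|\mathbf k|\le m$ leaves an error of at most $CH2^{-rm}(1+m)^{D-1}$ at every point.

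The components of the truncated series lie in $\mathcal Q_m=\sum_{|\mathbf k|\le m}\operatorname{range}\Delta_{\mathbf k}$. Split $\mathbf k=(\mathbf k_x,\mathbf k_u)$. The ranges of the $\Delta_{\mathbf k_u}$ are mutually orthogonal in $L^2(du)$. Each has size at most $C2^{|\mathbf k_u|}$, because it consists of piecewise polynomials on $2^{|\mathbf k_u|}$ equal cells. The range of $\Delta_{\mathbf k_x}$ has dimension at most $C2^{|\mathbf k_x|}$. Grouping terms by $\mathbf k_u$ in (2) gives
$$s(\mathcal Q_m)\le C_1\,2^m(1+m)^{D-1}$$
for a constant $C_1\ge2$.

Let $V_j$ be the largest $\mathcal Q_m$ for which this bound is at most $2^j$, or $\{0\}$ if there is none. In the first case $m\le j$ and $2^{-m}\le C2^{-j}(1+j)^{D-1}$. In both cases,
$$\delta_j\le CH\,2^{-rj}(1+j)^{(D-1)(r+1)}.$$
Substitution in (3) proves (b). ∎

## Appendix D: Proof of Theorem 3

Let $b_1,\dots,b_R$ be functions of $(x,u)$ that are nonzero on disjoint sets. Assume that $|b_i|\le1/2$, that $b_i(x,\cdot)\ge0$ at every data point, and that
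$$\mathbb E\,b_i(X,U)\ge\eta/R .$$
For $\omega\in\{-1,1\}^R$ put $b_\omega=\sum_i\omega_ib_i$. Take $z=u$, with uniform prior and proposal.

For the evidence, use the likelihood $p(x|u)=1+b_\omega(x,u)$, so that $w=1+b_\omega$. For the gradient, use $p_\theta(x|u)=1+\theta b_\omega(x,u)$ at $\theta=0$, so that $w=1$ and $g=b_\omega$.

**Lemma 3.** *If $R\ge4n$, then every algorithm of cost $n$ has mean squared error at least $\eta^2/(9R)$ for some $\omega$.*

**Proof.** For the evidence, $p(x)\in[1/2,3/2]$, and on this interval the logarithm has derivative at least $2/3$. Changing $\omega_i$ from $-1$ to $1$ therefore increases $I$ by at least $4\eta/(3R)$, whatever the other signs are. For the gradient, the increase is at least $2\eta/R$.

Draw $\omega$ uniformly. Whenever the algorithm queries a point at which some $b_i\ne0$, reveal $\omega_i$. This determines the answer and reveals at most one sign. By Markov's inequality, with probability at least $1/2$ the algorithm stops with at least $R/2$ signs hidden.

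Condition on its internal randomness and on everything revealed. The hidden signs remain independent and uniform. For each hidden $i$, the conditional expectation of $I\omega_i$ is at least $2\eta/(3R)$. If at least $R/2$ signs are hidden, Bessel's inequality shows that the conditional variance of $I$ is at least
$$\frac R2\Big(\frac{2\eta}{3R}\Big)^2=\frac{2\eta^2}{9R}.$$
The output is fixed under this conditioning. The mean squared error, averaged over $\omega$, is therefore at least $\eta^2/(9R)$. ∎

**Proof of Theorem 3.** (a) Take $R=4n$ and $\eta=\delta/10$. At the data points, let $b_i$ be $\eta$ times the indicator of $u_1\in[(i-1)/R,i/R)$. This is admissible, since the values of a Lebesgue density at finitely many points can be prescribed freely.

For the evidence, $9/11\le W\le11/9$, so (E) holds with $K=2$. Also $|W-1|\le3\eta$ and $|\log p|\le2\eta$. For the gradient, $W=1$ and $|g|\le\eta$, so (G) holds. In both cases $\Psi$ is within distance $\delta$ of the constant $(1,0)$. Lemma 3 gives the bound $\delta^2/(3600n)$.

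(b) Use the grids of Appendix C(a) with $t=t_*(4n)$. Choose $Q=\min(J_x^{d_x},N)$ of the $x$-cells, and distribute the data as evenly as possible among their centers. Each center has mass at least $\lfloor N/Q\rfloor/N\ge1/(2Q)$. The number of product cells is $R=QJ_u^{d_u}$, and (10) gives $4n\le R\le2^{D+2}n$.

Fix smooth functions $\chi_1(x)$ and $\chi_2(u)$, compactly supported in the open unit cubes, such that
$$
|\chi_1|\le1,\qquad\chi_1(\tfrac12,\dots,\tfrac12)=1,\qquad\int\chi_1=0,\qquad0\le\chi_2\le1,\qquad\int\chi_2>0 .
$$
Let $b_i$ be $c_0/t$ times the copy of $\chi_1\chi_2$ rescaled to the $i$th product cell. Since $\int\chi_1=0$, the likelihoods above are probability densities in $x$ for every $u$.

The derivatives of $b_\omega$ in $x$ up to order $r_x$, and in $u$ up to order $r_u$, are bounded by $Cc_0$. For the evidence,
$$W=\frac{1+b_\omega}{1+\int b_\omega\,du},\qquad T=\log\Big(1+\int b_\omega\,du\Big),$$
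and for the gradient $\Psi=(1,b_\omega)$. By the chain rule, a sufficiently small $c_0$, independent of $n$ and $N$, puts all these models in (S) with $H=K=2$.

We may take $\eta=c_0\int\chi_2/(2t)$. By Lemma 3 and (10), the RMSE is at least $c'n^{-1/2}/t_*(n)=c'\rho(n,N)$ for some $\omega$.

(c) Put all the data at the center of the cube, and take $R=4n$. With a one-dimensional $\chi_2$ as above, set
$$b_i(x,u)=c_0R^{-r}\chi_1(x)\,\chi_2(Ru_1-i+1).$$
All derivatives of $b_\omega$ of order at most $r$ in each variable are bounded by $Cc_0$. For small $c_0$, the models therefore lie in (M) with $H=K=2$. Lemma 3 applies with $\eta=c_0R^{-r}\int\chi_2$, and gives an RMSE of at least $c'n^{-r-1/2}$. ∎
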